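# Gradient Descent Forgets the Loss at the Interpolation Threshold: Exact Average-case Rates Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit average-case rates for first-order methods have come mostly from quadratic objectives, whose iterates are polynomials in the data matrix. We derive such rates for non-quadratic regression losses when the ratio of features to samples tends to one. The data are rotation invariant, with a power-law spectrum at zero. The loss is smooth, behaves like a $p$-th power at its minimum for some $p\ge2$, and satisfies a growth condition. We prove that at late times gradient descent follows the least squares gradient flow, run on an explicit clock. To leading order the loss matters only through $p$ and one constant, which for $p=2$ is the harmonic mean of the curvature. This gives the exact asymptotic halting time, with new exponents when $p>2$. The result covers some nonconvex losses and, when the targets are noisy, logistic regression with soft labels. For convex losses with quadratic growth and noisy targets we also find the exact rate of the objective under Nesterov's method. Under a further Lipschitz condition, the rates extend to i.i.d. sub-Gaussian data. The mechanism is a form of Dvoretzky's theorem: on the slow directions of the data matrix, the loss acts as a radial function.

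## 1 Introduction

Paquette, van Merriënboer, Paquette and Pedregosa [15] showed that the halting time of a first-order method on a large random least squares problem is essentially deterministic. Their rates differ most from the worst case at the *interpolation threshold*, where the number of features $d$ matches the number of samples $n$. There the squared gradient of gradient descent decays like $k^{-3/2}$ for noisy targets and like $k^{-5/2}$ for noiseless ones.

Their proof expands the iterates as polynomials in the data matrix, which requires a quadratic objective. Their simulations of logistic regression suggested that the phenomenon is more general. Mean-field theory has since confirmed concentration and universality over a fixed number of steps. But it describes the iterates by a nonlinear system with memory, from which the rate at the threshold is not apparent.

We compute that rate for a broad class of losses. The answer reveals a second kind of universality: the late part of the trajectory is the same for all of these losses, and only the speed at which it is traversed changes. This is not a linearization at the optimum. It holds for quartic losses, whose Hessian vanishes there, and for asymmetric losses, which have no Hessian there.

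**Notation.** Norms are Euclidean or operator norms, and $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. The letters $c,C$ denote positive constants that depend only on the model, the loss and the step size. Further dependence is shown by a subscript. The variable $Z$ is standard Gaussian.

### 1.1 Main results

We study
$$
f(x)=\frac1n\sum_{i=1}^n\ell\big((Ax-b)_i;\,b_i\big),\qquad b=A\tilde x+\eta,\qquad x_{k+1}=x_k-\alpha\nabla f(x_k),
$$
where $A\in\mathbb R^{n\times d}$ and $d/n\to1$. Section 2 states the assumptions in full. In brief:

- The law of $A$ is invariant under rotations from the left. The spectrum of $A^TA/n$ converges to a measure $\mu$ on $[0,\lambda^+]$ with $\mu([0,\lambda])\sim c_\mu\lambda^\gamma$ at zero, where $0<\gamma<1$.
- The signal strength is $R^2=\mathbb E\|x_0-\tilde x\|^2$ and the noise variance is $\tilde R^2$.
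- The loss is $L$-smooth, and $\ell(\pm y;b)\sim D_\pm(b)\,y^p/p$ as $y\downarrow0$.
- Either **(G)** the derivative of the loss obeys a global growth bound, or **(C)** the loss is convex, obeys a weak local bound, and $\tilde R>0$.

The reference dynamics is the least squares gradient flow
$$
\bar x'(t)=-\tfrac1nA^T\big(A\bar x(t)-b\big),\qquad \bar x(0)=x_0 .
$$
Its limiting mean squared residual is asymptotic to $Nt^{-\xi}$, where
$$
(\xi,N)=\begin{cases}\big(\gamma,\ \tilde R^2c_\mu\Gamma(1+\gamma)2^{-\gamma}\big)&\text{if }\tilde R>0,\\[2pt] \big(1+\gamma,\ R^2c_\mu\gamma\,\Gamma(1+\gamma)2^{-1-\gamma}\big)&\text{if }\tilde R=0.\end{cases}
$$

Let $q=p/(p-1)$, and let $\mathfrak b$ have the limiting law of a target $b_i$. The *effective coefficient* of the loss is
$$
D_*=\Big(\mathbb E|Z|^q\cdot\mathbb E\,\frac{D_+(\mathfrak b)^{1-q}+D_-(\mathfrak b)^{1-q}}2\Big)^{1-p}.
$$
Put $\zeta=1+\xi(p-2)/2$ and $\rho=\xi p/(2\zeta)$. Define a clock, a predicted objective and a predicted squared gradient by
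$$
t_k=\big(\zeta\alpha D_*N^{(p-2)/2}\,k\big)^{1/\zeta},\qquad F_k=\frac{D_*}p\big(Nt_k^{-\xi}\big)^{p/2}=F_1k^{-\rho},
$$
$$
m_k=\frac{\rho F_k}{\alpha k}=\frac\xi2D_*^2N^{p-1}\,t_k^{-1-\xi(p-1)} .
$$

**Theorem 1.1 (Universality in the loss).** Let Assumptions 1–3 hold and let $0<\alpha<2/(L\lambda^+)$. For every $\theta>0$ there is $k_0$ such that, for each fixed $k\ge k_0$, the following hold w.h.p.

1. $\|x_k-\bar x(t_k)\|\le\theta\,t_k^{(1-\xi)/2}$.
2. $|f(x_k)/F_k-1|\le\theta$.
3. $\|\nabla f(x_k)\|^2\ge(1-\theta)m_k$, and $\frac1k\sum_{j=k}^{2k-1}\big|\|\nabla f(x_j)\|^2/m_j-1\big|\le\theta$.

If the loss is convex, then also $\big|\|\nabla f(x_k)\|^2/m_k-1\big|\le\theta$.

The least squares path has length of order $t_k^{(1-\xi)/2}$ between times $t_k$ and $2t_k$. Part 1 therefore says that the two paths agree on their natural scale.

Define the halting time and its prediction by
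$$
T_\varepsilon=\inf\{k>0:\|\nabla f(x_k)\|^2\le\varepsilon\},\qquad \tau_\varepsilon=\Big(\frac{\rho F_1}{\alpha\varepsilon}\Big)^{1/(1+\rho)} .
$$

**Theorem 1.2 (Halting time).** Under the hypotheses of Theorem 1.1:

(a) For every $\theta>0$ and every sufficiently small fixed $\varepsilon>0$, w.h.p. $|T_\varepsilon/\tau_\varepsilon-1|\le\theta$.

(b) Suppose that $d=n$ and $A$ has i.i.d. standard Gaussian entries. If $\varepsilon_n\to0$ and $\varepsilon_n\,n^{2+2\xi(p-1)}\to\infty$, then $T_{\varepsilon_n}/\tau_{\varepsilon_n}\to1$ in probability.

Part (b) covers up to $o(n^{2\zeta})$ iterations. The same principle applies to acceleration, for a smaller class of losses. Below, $J_1$ is the Bessel function of the first kind.

**Theorem 1.3 (Nesterov's method).** Let Assumptions 1–3 hold with $p=2$, $\tilde R>0$ and a convex loss satisfying (G). Let $0<\alpha<1/(L\lambda^+)$, $y_0=x_0$, and
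$$
x_{k+1}=y_k-\alpha\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\tfrac k{k+3}(x_{k+1}-x_k).
$$
Then part 2 of Theorem 1.1 holds with $F_k$ replaced by
$$
F_k^{\rm acc}=\frac{D_*\tilde R^2c_\mu}{2(\alpha D_*k^2)^{\gamma}}\int_0^\infty\Big(\frac{2J_1(s)}s\Big)^2\,2\gamma s^{2\gamma-1}\,ds .
$$

**Corollary 1.4 (Universality in the data).** Replace Assumption 2 by the following: $d/n\to1$, and $A$ has i.i.d. entries from a fixed sub-Gaussian law with mean zero and variance one. Suppose also that $\partial_y\ell(y;b)$ is Lipschitz in $(y,b)$. Then Theorem 1.1 without part 1, Theorem 1.2(a) and Theorem 1.3 remain true, with $\gamma=\frac12$, $c_\mu=\frac2\pi$ and $\lambda^+=4$.

### 1.2 Comparison between average and worst case

Table 1 gives the rates for isotropic features. For $p=2$, $D_*=1$ and $\alpha=1/4$, it reproduces the least squares constants of [15].

| | Without noise | With noise |
|---|---|---|
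| Dimension-free worst-case bound (convex) | $k^{-2}$ | $k^{-1}$ |
| Average, $p=2$ | $\dfrac{3R^2D_*^{-1/2}}{16\sqrt{2\pi}}(\alpha k)^{-5/2}$ | $\dfrac{\tilde R^2D_*^{1/2}}{4\sqrt{2\pi}}(\alpha k)^{-3/2}$ |
| Average, general $p$ | $m_1k^{-(6p-2)/(3p-2)}$ | $m_1k^{-(2p+2)/(p+2)}$ |

*Table 1. Squared gradient of gradient descent. The worst-case bounds use $\|x_0-\tilde x\|$ without noise and $f(x_0)$ with noise. The noiseless averages require (G). For nonconvex losses the averages hold in the sense of part 3 of Theorem 1.1.*

For the logistic regression model simulated in [15], with Gaussian noise and taken at the threshold, we obtain
$$
\|\nabla f(x_k)\|^2\sim\frac{\tilde R^2}{8\sqrt{\pi(1+e^{v/2})}}\,(\alpha k)^{-3/2},\qquad v=\mathbb E\|\tilde x\|^2+\tilde R^2 .
$$
We do not treat ratios $d/n$ away from one, noiseless logistic regression, or the gradient norm under Nesterov's method.

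**Related work.** Average-case analysis of quadratics was developed in [15, 16]. Cunha et al. [4] showed that its rates depend only on the tails of the spectrum.

For general losses, Celentano, Cheng and Montanari [3] proved dynamical mean-field equations on bounded time intervals and examined the exponential rate in strongly convex cases. A derivation by the cavity method is given in [5]. Han [9] proved universality in the data for general first-order methods, and Corollary 1.4 rests on his theorem. To our knowledge, these works give no sublinear rates at the interpolation threshold. Our proofs do not use the mean-field equations.

Hwang and Ikeda [11] study critical slowing down numerically and by scaling arguments, for a one-sided loss at a different threshold. Comparisons of gradient descent with ridge regularization, such as [14], hold for general convex losses up to constant factors.

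Two static facts foreshadow Theorem 1.1. If gradient descent converges to an interpolating solution, that solution does not depend on the loss [8]. Least squares also becomes the best M-estimator as $d/n\to1$ [1]. Neither fact describes the trajectory or its speed.

Our geometric input uses Milman's proof of Dvoretzky's theorem [12]. It is close to known results on the Gaussianity of projections [2, 6]. The new step is to apply it to the gradient of the loss on the slow singular directions, and to turn that into a description of the dynamics.

Section 2 describes the model. Section 3 replaces the loss by a radial function. Section 4 proves Theorems 1.1 and 1.2. Section 5 treats acceleration and non-Gaussian data.

## 2 Problem setting

### 2.1 Assumptions on the signal, the data and the loss

**Assumption 1 (Initialization, signal and noise).** The objects $x_0,\tilde x,\eta,A$ are independent. Each of $\sqrt d\,x_0$, $\sqrt d\,\tilde x$ and $\eta$ has i.i.d. entries from a fixed centered sub-Gaussian law. The variances are $\dot R^2$, $\hat R^2$ and $\tilde R^2$, and some may vanish. We put $R^2=\dot R^2+\hat R^2$ and require $R+\tilde R>0$.

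**Assumption 2 (Data matrix).** We have $d/n\to1$, and $OA$ has the law of $A$ for every $O\in SO(n)$. The empirical spectral measure of $A^TA/n$ converges weakly in probability to $\mu$, and its largest eigenvalue converges in probability to $\lambda^+<\infty$. Moreover $\mu([0,\lambda])\sim c_\mu\lambda^\gamma$ as $\lambda\downarrow0$, with $c_\mu>0$ and $0<\gamma<1$.

A standard Gaussian matrix satisfies this with $\gamma=\frac12$, $c_\mu=\frac2\pi$ and $\lambda^+=4$. Independent centered Gaussian rows with any common covariance have the required invariance. The limiting target is
$$
\mathfrak b=\Big(\hat R^2\int\lambda\,d\mu\Big)^{1/2}Z+\eta_1,
$$
with $Z$ independent of $\eta_1$.

**Assumption 3 (Loss).** Write $\ell'=\partial_y\ell$, and let $p\ge2$. We have $\ell(0;b)=0$. The function $\ell'$ is continuous, is $L$-Lipschitz in $y$, and satisfies $|\ell'(y;b)|\le C|y|^{p-1}$. There are continuous functions $D_\pm>0$ such that
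$$
y^{1-p}\,\ell'(\pm y;b)\to\pm D_\pm(b)\quad\text{as }y\downarrow0,\text{ locally uniformly in }b.
$$
In addition, one of the following holds.

- **(G)** $y\,\ell'(y;b)\ge c\min(|y|^p,y^2)$ for all $y,b$.
- **(C)** $\ell$ is convex in $y$, $\ y\,\ell'(y;b)\ge ce^{-C|b|}|y|^p$ for $|y|\le1$, and $\tilde R>0$.

Either condition ensures that $0<D_*<\infty$.

### 2.2 Examples of losses

| Loss | $\ell'(y;b)$ | $p$ | Case | $D_*$ |
|---|---|---|---|---|
| Logistic, soft labels | $\sigma(b+y)-\sigma(b)$ | 2 | (C) | $1/\mathbb E[2+2\cosh\mathfrak b]$ |
| Huber | $\max(-1,\min(y,1))$ | 2 | (C) | $1$ |
| Expectile | $D_\pm y$ for $\pm y>0$ | 2 | (G) | $2/(D_+^{-1}+D_-^{-1})$ |
| $p$-th power, quadratic tails | $\operatorname{sign}(y)\min(\lvert y\rvert^{p-1},\lvert y\rvert)$ | $p$ | (G) | $(\mathbb E\lvert Z\rvert^q)^{1-p}$ |
| Cauchy plus quadratic, $\beta>0$ | $y/(1+y^2)+\beta y$ | 2 | (G) | $1+\beta$ |

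In the first row $\sigma$ is the logistic function, and $f$ differs by a constant from the cross-entropy objective of [15]. The last loss is nonconvex when $\beta<1/8$. All five satisfy the Lipschitz condition of Corollary 1.4.

## 3 From general losses to radial losses

Put
$$
B=A/\sqrt n,\qquad K=BB^T,\qquad u(x)=(Ax-b)/\sqrt n,\qquad h(u)=\operatorname{avg}_i\ell(\sqrt n\,u_i;b_i).
$$
Then $f(x)=h(u(x))$ and $\nabla f=B^T\nabla h$, and $\nabla h$ is $L$-Lipschitz. Let $\Pi_\lambda$ be the spectral projection of $K$ onto $[0,\lambda]$, and let $\Pi_\lambda^\perp=I-\Pi_\lambda$.

### 3.1 Slow vectors have Gaussian coordinates

The next statement is uniform over all vectors that $B^T$ nearly annihilates. It therefore applies to vectors produced by an algorithm, however they depend on $A$.

**Proposition 3.1.** For every $\theta\in(0,1)$ there is $\delta>0$ such that w.h.p.
$$
\Big|\operatorname{avg}_j e^{\mathrm i(\sqrt n\,v_j+sb_j)}-e^{-\|v\|^2/2}\,\mathbb Ee^{\mathrm is\mathfrak b}\Big|\le\theta\tag{1}
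$$
for all $v\in\mathbb R^n$ and $s\in\mathbb R$ with $\|v\|\le1/\theta$, $|s|\le1/\theta$ and $\|B^Tv\|\le\delta$.

*Proof.* Write $B=OB_0$, where $B_0$ has the law of $B$ and $O$ is an independent Haar rotation. Condition on $B_0,\tilde x,\eta$. Let $\mathcal E$ be the spectral subspace of $B_0B_0^T$ for $[0,\delta]$. With high probability,
$$
\dim\mathcal E\le2n\,\mu([0,\delta]),\qquad \|\tilde x\|+\|B_0\|+\|\eta\|/\sqrt n\le C.
$$
Also $\|B_0\tilde x\|^2\to\hat R^2\int\lambda\,d\mu$ in probability, and the empirical characteristic function of $\eta$ converges locally uniformly.

The expression inside the absolute value in (1) is $C$-Lipschitz in $(v,s)$. Any $v$ with $\|B^Tv\|\le\delta$ is within $\sqrt\delta$ of $O\mathcal E$. For small $\delta$ it is therefore enough to obtain the bound $\theta/2$ at the points $(Ov,s)$, where $(v,s)$ runs over a $c\theta$-net of the relevant bounded subset of $\mathcal E\times\mathbb R$. Such a net has at most $(C/\theta^2)^{\dim\mathcal E+1}$ points.

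Fix a point of the net and put $z=v+sB_0\tilde x$. The average in (1) equals $\operatorname{avg}_j\exp(\mathrm i\sqrt n(Oz)_j+\mathrm is\eta_j)$. This is a $C/\theta$-Lipschitz function of a uniform unit vector. By concentration on the sphere, it is within $\theta/4$ of its mean outside an event of probability $Ce^{-c\theta^4n}$.

The mean differs from $e^{-\|z\|^2/2}\mathbb Ee^{\mathrm is\eta_1}$ by a quantity tending to zero uniformly. The cross term in $\|z\|^2$ is small, because
$$
|s\langle v,B_0\tilde x\rangle|\le|s|\,\|B_0^Tv\|\,\|\tilde x\|\le C\sqrt\delta/\theta^2 .
$$
So for small $\delta$ the mean is within $\theta/4$ of the desired value. Finally, take $\delta$ so small that $\mu([0,\delta])\log(C/\theta^2)$ is a small multiple of $\theta^4$, and apply a union bound. ∎

### 3.2 The loss is radial on slow directions

The radial substitute for $h(u)$ is $D_*\|u\|^p/p$. Its convex conjugate is $\Psi(\|g\|)$, where
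$$
\Psi(s)=\kappa s^q/q,\qquad \kappa=D_*^{1-q}.
$$
We write $h^*$ and $\ell^*$ for the conjugates of $h$ and $\ell(\cdot\,;b)$. To each $u$ we associate its gradient, an amplitude and a gain:
$$
g=\nabla h(u),\qquad \omega=\big(p\,h(u)/D_*\big)^{1/p},\qquad a=D_*\omega^{p-2}.\tag{2}
$$
For the radial substitute, $g=au$ and $\|u\|=\omega$ exactly.

Under (G), both $\ell(y;b)$ and $y\ell'(y;b)$ are comparable to $\min(|y|^p,y^2)$. Splitting the coordinates at $|y|=1$ gives $\|u\|^2\le C(h+h^{2/p})$. Hence, on any set where $h$ is bounded by a constant,
$$
\|u\|\le C\omega,\qquad h(u)\le C\langle g,u\rangle,\qquad a\omega\le C\|g\|.\tag{3}
$$

**Lemma 3.2.** Fix an integer $m\ge1$ and a constant $C_1$. For every $\theta\in(0,1)$ there is $\delta\in(0,\theta]$ such that the following hold w.h.p.

(a) Under (G), every $u\ne0$ with $h(u)\le\delta$ satisfies
$$
\|\Pi_\delta(g-au)\|+\big|\|g\|-a\omega\big|+\big|\langle g,u\rangle/\omega-a\omega\big|\le\theta a\omega+\|B^Tg\|/\delta .\tag{4}
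$$

(b) Let $\ell$ be convex, and let $g$ be any vector with $0<\|g\|\le\delta$ and $\|B^Tg\|\le\delta\|g\|$. Then $h^*(g)\ge(1-\theta)\Psi(\|g\|)$.

(c) In the setting of (b), suppose that $\operatorname{avg}_i(\sqrt n\,g_i/\|g\|)^{4m+4}\le C_1$. Then there is $g^\circ$ with
$$
\|g-g^\circ\|\le\|g\|^m,\qquad h^*(g^\circ)\le(1+\theta)\Psi(\|g\|).
$$
If $p=2$ and (G) holds, we may take $g^\circ=g$ and drop the moment condition.

*Proof.* We first record a bound for convex losses. Put $\Theta_i=C_0e^{C_0|b_i|}$ with $C_0$ large. If $|z|\le1/\Theta_i$, the supremum defining $\ell^*(z;b_i)$ is attained in $[-1,1]$. The lower bound in Assumption 3 then gives
$$
0\le\ell^*(z;b_i)\le\Theta_i|z|^q\qquad(|z|\le1/\Theta_i).\tag{5}
$$
By rotation invariance, $A\tilde x$ is a multiple of a standard Gaussian vector, with a multiplier that is bounded w.h.p. Cauchy–Schwarz and the law of large numbers give $\operatorname{avg}_i\Theta_i^{4m+4}\le C_2$ w.h.p.

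The rest is a deterministic compactness argument. Let $\delta_j\le\theta/j$ be supplied by Proposition 3.1 at accuracy $1/j$. It suffices to find one $j$ with the following property: every pair $(B,b)$ that satisfies (1) with parameters $(1/j,\delta_j)$, and the bound on $\Theta$, satisfies the lemma with $\delta=\delta_j^4$. Suppose there is no such $j$, and take a counterexample for each $j$. We pass to subsequences freely.

*Part (a).* By (3), the left side of (4) is at most $C\|g\|$. A counterexample therefore has $\|B^Tg\|\le C\delta\|g\|$. Also $s:=\|g\|\le L\|u\|\to0$.

Choose a unit vector $v$ in the range of $\Pi_\delta$ with $\langle v,g-au\rangle=\|\Pi_\delta(g-au)\|$. If that range is trivial, the first term of (4) vanishes and we take $v=g/s$. Put
$$
G_i=\sqrt n\,g_i/s,\qquad V_i=\sqrt n\,v_i,\qquad U_i=\sqrt n\,u_i/s^{q-1}.
$$
Assume that $\langle v,g\rangle/s\to\varrho$. Every fixed linear combination of $g/s$ and $v$ eventually satisfies the hypotheses of (1). So the empirical law of $(G_i,V_i,b_i)$ converges to that of $(Z,Z',\mathfrak b)$, where $Z,Z'$ are jointly Gaussian with unit variances and correlation $\varrho$, and are independent of $\mathfrak b$. The empirical second moments of $G_i$ and $V_i$ equal one, as do the limiting ones. Hence $G_i^2$ and $V_i^2$ are uniformly integrable.

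By (G), $|y|\le C(|\ell'|^{q-1}+|\ell'|)$. Since $q\le2$, this yields
$$
|U_i|\le C(1+|G_i|),\qquad 0\le s^{-q}\ell(\sqrt n\,u_i;b_i)\le CU_iG_i .
$$
Let $\psi(\pm z,b)=\pm(z/D_\pm(b))^{q-1}$ for $z\ge0$. On bounded sets of $(G_i,b_i)$, the local form of the loss gives, uniformly,
$$
U_i-\psi(G_i,b_i)\to0,\qquad s^{-q}\ell(\sqrt n\,u_i;b_i)-U_iG_i/p\to0.
$$
The definition of $D_*$ says that $\mathbb E[Z\psi(Z,\mathfrak b)]=\kappa$. It follows that $\mathbb E[Z'\psi(Z,\mathfrak b)]=\varrho\kappa$. By uniform integrability,
$$
h(u)/s^q\to\kappa/p,\qquad \langle g,u\rangle/s^q\to\kappa,\qquad \langle v,u\rangle/s^{q-1}\to\varrho\kappa .
$$
The first limit gives $\omega\sim\kappa s^{q-1}$ and $a\omega\sim s$. Each term on the left of (4), divided by $s$, then tends to zero. This is a contradiction.

*Part (b).* Again put $s=\|g\|$ and $G_i=\sqrt n\,g_i/s$. The empirical law of $(G_i,b_i)$ converges to that of an independent pair $(Z,\mathfrak b)$. By convexity and the local form of the loss,
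$$
s^{-q}\ell^*(\pm sz;b)\to D_\pm(b)^{1-q}z^q/q
$$
locally uniformly in $z\ge0$ and $b$. The mean of this limit at $(Z,\mathfrak b)$ is $\kappa/q$. Since $h^*(g)=\operatorname{avg}_i\ell^*(sG_i;b_i)$ has nonnegative terms, $\liminf h^*(g)/s^q\ge\kappa/q$. This is again a contradiction.

*Part (c).* Obtain $g^\circ$ by setting to zero the coordinates with $s|G_i|\Theta_i>1$. For large $j$,
$$
\|g-g^\circ\|^2\le s^{2m+2}\operatorname{avg}_iG_i^{2m+2}\Theta_i^{2m}\le s^{2m}.
$$
By (5), the terms of $h^*(g^\circ)/s^q$ are bounded by $\Theta_i|G_i|^q$, whose empirical second moment is bounded. Hence $h^*(g^\circ)/s^q\to\kappa/q$.

If $p=2$ and (G) holds, then $\ell^*(z;b)\le Cz^2$ for all $z$. Uniform integrability of $G_i^2$ then gives the same limit with $g^\circ=g$. ∎

## 4 The trajectory and the halting time

Throughout this section, write $u_k=u(x_k)$, $g_k=\nabla h(u_k)$, $f_k=f(x_k)$ and $Y_k=\|\nabla f(x_k)\|^2$.

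With high probability, $\|u_0\|+f_0\le C$ and $1-\alpha L\|K\|/2\ge c_0$ for a constant $c_0\in(0,1)$. Since $u_{k+1}=u_k-\alpha Kg_k$,
$$
f_k-f_{k+1}\ge\alpha\langle g_k,Kg_k\rangle-\tfrac12L\alpha^2\|Kg_k\|^2\ge c_0\alpha Y_k .\tag{6}
$$

### 4.1 The least squares reference curve

Put
$$
w(t)=u(\bar x(t))=e^{-tK}u_0,\qquad W(t)=\|w(t)\|,\qquad V(t)=\|B^Tw(t)\|.
$$
Call a deterministic sequence $S_n\to\infty$ with $S_n=O(n^2)$ a *horizon* if, for all $\theta,C'>0$, there is $T$ such that w.h.p.
$$
|t^\xi W(t)^2/N-1|\le\theta\qquad\text{for all }t\in[T,C'S_n].
$$

**Proposition 4.1.** Horizons exist. If $d=n$ and $A$ is standard Gaussian, every sequence $S_n\to\infty$ with $S_n/n^2\to0$ is a horizon.

*Proof.* Given $A$, the vector $u_0$ is a linear image of independent standardized variables with bounded fourth moments. Its covariance is $\Sigma=R^2K/d+\tilde R^2I/n$. Therefore
$$
\mathbb E[W(t)^2\mid A]=\operatorname{tr}(\Sigma e^{-2tK}),\qquad \operatorname{Var}(W(t)^2\mid A)\le C\operatorname{tr}(\Sigma^2e^{-4tK}).\tag{7}
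$$
So $W(t)^2\to\int(R^2\lambda+\tilde R^2)e^{-2t\lambda}\,d\mu$ in probability, and by monotonicity the convergence is locally uniform. The limit is asymptotic to $Nt^{-\xi}$. Any sufficiently slow sequence is thus a horizon.

Now let $A$ be square Gaussian. For $s>0$ put $J=s^2(B^TB+s^2I)^{-1}$ and $X=\operatorname{tr}J$. Let $\chi$ be the positive root of $\chi^2=ns^2(n-\chi)$, so that $\chi=ns(1+O(s))$. Treating $B$ as a vector of $n^2$ variables, direct calculation gives
$$
\langle B,BJ\rangle=s^2(n-X),\quad \operatorname{div}(BJ)=X^2-\operatorname{tr}J(I-J),\quad \langle\nabla X,BJ\rangle=-2\operatorname{tr}J^2(I-J).
$$
Gaussian integration by parts for the field $(X-\chi)BJ$ yields
$$
\begin{aligned}\mathbb E\big[(X-\chi)^2(X+\chi+ns^2)\big]&=\mathbb E\big[(X-\chi)\operatorname{tr}J(I-J)+2\operatorname{tr}J^2(I-J)\big]\\&\le\mathbb E\big[(X-\chi)^2X+\tfrac94X\big].\end{aligned}
$$
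Thus $\chi\,\mathbb E(X-\chi)^2\le\frac94\mathbb EX$, which implies $\mathbb E(X-\chi)^2\le9$ when $\chi\ge1$.

Choose $s_n$ with $ns_n\to\infty$ and $s_n^2S_n\to0$. Apply Chebyshev's inequality on a fine geometric grid and use the monotonicity of $X$ in $s$. For every $\theta$ we get an $s_0$ such that w.h.p. $|X/(ns)-1|\le\theta$ on $[s_n,s_0]$.

Taking $s^2=z/t$ shows that the measure $\frac{\sqrt t}n\sum_i\delta_{t\lambda_i(K)}$ integrates $z/(z+\lambda)$ to approximately $\sqrt z$. This is the value for the measure $d\lambda/(\pi\sqrt\lambda)$. By the continuity theorem for Stieltjes transforms, the integrals of $\lambda^je^{-2\lambda}$ and $\lambda^je^{-4\lambda}$ also approach their values for that measure, uniformly for large $t\le C'S_n$.

Hence the mean in (7) is asymptotic to $Nt^{-\xi}$, and the variance is at most $Ct^{-2\xi}\sqrt t/n$. A second application of Chebyshev's inequality on a geometric grid, with total failure probability $O(\sqrt{S_n}/n)$, finishes the proof. ∎

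We prove Theorem 1.1 uniformly up to an arbitrary horizon. From now on, $o(1)$ denotes a quantity with the following property: for every $\theta>0$ there is a deterministic $k_0$ such that w.h.p. its absolute value is at most $\theta$ for all $k\ge k_0$ with $t_k\le S_n$. The same convention applies to functions of $t$. Constant multiples of horizons are horizons, so estimates may also be used at times such as $2k$ or $2t$.

The function $V^2=-\frac12(W^2)'$ is nonincreasing. Comparing it with difference quotients of $W^2$ gives
$$
W(t)^2=(1+o(1))Nt^{-\xi},\qquad V(t)^2=(1+o(1))\tfrac{\xi N}2t^{-\xi-1}.\tag{8}
$$

### 4.2 Proof of Theorem 1.1 under (G)

**Step 1: a random clock.** Define $\omega_k$ and $a_k$ from $u_k$ by (2). Put
$$
\Delta_k=\alpha a_k,\qquad \hat t_k=\sum_{j<k}\Delta_j,\qquad E_k=\sqrt{Y_k}/a_k ,
$$
with $0/0=0$. The sequence $\omega_k$ is nonincreasing, and $\Delta_k\le C$.

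Let $u(t),\omega(t),E(t)$ take the values $u_k,\omega_k,E_k$ on $[\hat t_k,\hat t_{k+1})$. If $\hat t_\infty<\infty$, then $u_k\to0$, and we set all three functions to zero from $\hat t_\infty$ on. Write $I(t)=\int_0^t\omega$.

By convexity of the $p$-th power, $f_k-f_{k+1}\le a_k\omega_k(\omega_k-\omega_{k+1})$. With (6) this gives $\Delta_kE_k^2\le C\omega_k(\omega_k-\omega_{k+1})$. Hence
$$
\int_s^\infty E^2\le C\omega(s)^2,\qquad \int_0^\infty E^2/\omega\le C.\tag{9}
$$

**Step 2: the slow modes evolve linearly.** Fix $\theta$, and take $\delta$ from Lemma 3.2.

We first show that $f_k\le\delta$ from some index $k_1\le C_\theta$ on. This is the usual argument for quasar-convex functions [10]. Take a large constant $T=T_\theta$ and put $v=\bar x(T)$. While $f_j>\delta$, (3) and (8) give
$$
\langle\nabla f(x_j),x_j-v\rangle=\langle g_j,u_j-w(T)\rangle\ge c\delta-CW(T)\ge c\delta/2 .
$$
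So $\|x_{j+1}-v\|^2\le\|x_j-v\|^2-c\alpha\delta+\alpha^2Y_j$. Since $\sum_jY_j\le C$ and $\|x_0-v\|\le CT$, the claim follows.

For $k\ge k_1$ with $a_k>0$, Lemma 3.2(a) gives
$$
\|\Pi_\delta(g_k/a_k-u_k)\|+\big|\|g_k\|/a_k-\omega_k\big|\le\theta\omega_k+E_k/\delta .\tag{10}
$$
Now write
$$
u_{k+1}-e^{-\Delta_kK}u_k=-\alpha K(g_k-a_ku_k)+\big(I-\Delta_kK-e^{-\Delta_kK}\big)u_k ,
$$
and apply $\Pi_\lambda$ with $\lambda\le\delta$. The result has norm at most $C\lambda$ for $k<k_1$, and at most $\lambda\Delta_k(C\theta\omega_k+E_k/\delta)$ for $k\ge k_1$.

The matrices $e^{-\Delta_kK}$ are contractions, so these errors add up. Use $E/\delta\le\theta\omega+E^2/(\theta\delta^2\omega)$ and (9) to obtain
$$
\|\Pi_\lambda(u(t)-w(t))\|\le\lambda\big(C\theta I(t)+C_\theta\big)\qquad(t\ge0,\ \lambda\le\delta).\tag{11}
$$
Passing from $\hat t_k$ to a time in $[\hat t_k,\hat t_{k+1})$ costs at most $C\lambda$, which is included. For $t\ge\hat t_\infty$, let $k\to\infty$ and use that $\|\Pi_\lambda w(t)\|$ is nonincreasing.

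**Step 3: the objective.** Let $M\ge1$ and $\lambda=M/t$. Take $t$ large in terms of $\theta$ and $M$, so that $t\ge\hat t_{k_1}$ and $\lambda\le\delta^2$. The fast modes satisfy
$$
\|\Pi_\lambda^\perp g_k\|/a_k\le E_k/\sqrt\lambda,\qquad \|\Pi^\perp_\lambda w(t)\|\le e^{-M/2}W(t/2).
$$
Combining these bounds with (10) and (11) gives
$$
|\omega(t)-W(t)|\le\theta\omega(t)+2E(t)\sqrt{t/M}+\tfrac Mt\big(C\theta I(t)+C_\theta\big)+e^{-M/2}W(t/2).
$$

Put $\Lambda=\sup_{t\le S_n}t^{\xi/2}\omega(t)<\infty$. Because $\xi<2$, we have $I(t)\le C\Lambda t^{1-\xi/2}$ for $t\le S_n$.

Let $\vartheta\in(0,1]$, and let $s$ be large with $(1+\vartheta)s\le S_n$. By (9), some $t\in[s,(1+\vartheta)s]$ has $E(t)^2\le C\omega(s)^2/(\vartheta s)$. At this time,
$$
t^{\xi/2}|\omega(t)-W(t)|\le C\Lambda\big(\theta M+(\vartheta M)^{-1/2}\big)+Ce^{-M/2}+C_\theta M\,t^{\xi/2-1}.\tag{12}
$$

We use (12) twice. First take $\vartheta=1$, and choose $M$ and then $\theta$ so that the coefficient of $\Lambda$ is at most $1/4$. Monotonicity of $\omega$ gives $(2s)^{\xi/2}\omega(2s)\le\Lambda/2+C$ for all $s$ between a constant and $S_n/2$. For smaller $s$ the left side is bounded. Hence $\Lambda\le C$.

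Next take any $\vartheta$. Choosing $M$, then $\theta$, and then $s$ large makes the right side of (12) at most $\vartheta$. Apply this on the windows immediately before and after a given time, and use monotonicity again. We obtain
$$
\omega(t)=(1+o(1))\sqrt N\,t^{-\xi/2}.
$$

In particular the random clock passes the horizon, and $\omega$ is bounded below on bounded intervals. Now
$$
k=\int_0^{\hat t_k}\frac{dt}{\alpha D_*\,\omega(t)^{p-2}},
$$
so $\hat t_k=(1+o(1))t_k$. Since $f_k=D_*\omega_k^p/p$, part 2 follows.

**Step 4: the trajectory.** Put $t=\hat t_k$. The vector $x_k-\bar x(t)$ lies in the range of $B^T$, and $B$ maps it to $u_k-w(t)$.

Eigenvalues above $M/t$ contribute at most $\sqrt{t/M}\,(\|u_k\|+W(t))$ to its norm. For the others, apply (11) on each dyadic interval $(\lambda/2,\lambda]$ with $\lambda=2^{-j}M/t$, divide by $\sqrt{\lambda/2}$, and sum. This gives
$$
\|x_k-\bar x(t)\|\le C\big(M^{-1/2}+\theta\sqrt M\big)t^{(1-\xi)/2}+C_\theta\sqrt{M/t}.
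$$
Choosing $M$ and then $\theta$ shows that the left side is $o(t^{(1-\xi)/2})$. By (8), the same holds for $\|\bar x(\hat t_k)-\bar x(t_k)\|$. This proves part 1.

**Step 5: the gradient.** Keep $t=\hat t_k$ and $\lambda=M/t$, and put $X_k=\|B^T\Pi_\lambda g_k\|^2\le Y_k$. By (10) and (11),
$$
\frac{\sqrt{X_k}}{a_k}\ge V(t)-e^{-M/2}V(t/2)-\sqrt\lambda\Big(\theta\omega_k+\frac{E_k}\delta+\lambda\big(C\theta I(t)+C_\theta\big)\Big).
$$
Step 3 and (8) give $a_k^2V(t)^2=(1+o(1))m_k$. Given $\vartheta>0$, choose $M$ and then $\theta$. For large $k$ we get $\sqrt{X_k}\ge(1-\vartheta)\sqrt{m_k}-\vartheta\sqrt{Y_k}$, and so
$$
X_k\ge m_k-C\vartheta(m_k+Y_k).
$$
In particular $Y_k\ge(1-o(1))m_k$.

Next split the middle expression in (6) at the eigenvalue $\lambda$. For large $k$,
$$
\frac{f_k-f_{k+1}}\alpha\ge c_0Y_k+\big(1-c_0-\tfrac12L\alpha\lambda\big)X_k\ge m_k+c_0(Y_k-m_k)-C\vartheta(m_k+Y_k).
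$$
Sum over indices $j\in[k,2k)$. By part 2, the left side sums to $(1+o(1))\sum_jm_j$. Since $\vartheta$ is arbitrary, $\sum_j(Y_j-m_j)\le o(km_k)$. Together with the lower bound on each $Y_j$, this proves part 3.

If $\ell$ is convex, cocoercivity of $\nabla f$ gives
$$
Y_k-Y_{k+1}\ge2c_0\big\langle\nabla f(x_k)-\nabla f(x_{k+1}),\nabla f(x_k)\big\rangle\ge0 .\tag{13}
$$
Monotonicity of $Y_k$ then turns the averaged estimate into $Y_k=(1+o(1))m_k$. ∎

### 4.3 Proof of Theorem 1.1 under (C)

Here the objective need not control $\|u_k\|$, so we compare the iterates directly with the reference path. Since $\tilde R>0$, we have $\xi<1$, $\rho<1$ and $kF_k\asymp t_k^{1-\xi}$.

**Step 1: the reference path.** Put $\bar x_k=\bar x(t_k)$, $w_k=w(t_k)$, $W_k=\|w_k\|$, and
$$
\bar g_k=\frac1\alpha\int_{t_k}^{t_{k+1}}w(t)\,dt,\qquad\text{so that}\qquad\bar x_{k+1}=\bar x_k-\alpha B^T\bar g_k .
$$
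We have $t_{k+1}-t_k=(1+o(1))\alpha D_*W_k^{p-2}$ and $\|Kw_k\|\le CW(t_k/2)/t_k$. With (8), it follows that
$$
\|\bar g_k-D_*W_k^{p-2}w_k\|=o(W_k^{p-1}),\qquad \|B^T\bar g_k\|\le C\sqrt{m_k}=o(W_k^{p-1}),\qquad \|\bar x_k-x_0\|^2\le CkF_k .\tag{14}
$$

Let $v$ be $w_k$ or $\bar g_k$. Replacing $A$ by $OA$, for a rotation $O$ that fixes $\eta$, replaces $v$ by $Ov$. Hence we can write
$$
v=c_1\frac\eta{\|\eta\|}+c_2\frac{P\mathbf z}{\|P\mathbf z\|},\qquad c_1^2+c_2^2=\|v\|^2,
$$
where $P$ projects onto $\eta^\perp$ and $\mathbf z$ is a standard Gaussian vector independent of $\eta$.

The empirical moments of $\eta$ converge. Outside an event of probability smaller than any power of $1/n$, we have $\|P\mathbf z\|\ge\sqrt n/2$, and any fixed empirical moment of $\mathbf z$ is bounded. Only polynomially many indices $k$ lie below the horizon. So for every fixed $j$, w.h.p. for all these $k$,
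$$
\operatorname{avg}_i|\sqrt n\,v_i|^j\le C_j\|v\|^j .\tag{15}
$$

**Step 2: bounds of the right order.** By (15) and $\ell\le C|y|^p$, we have $f(\bar x_k)\le CF_k$. Convexity gives
$$
\|x_{j+1}-\bar x_k\|^2\le\|x_j-\bar x_k\|^2-2\alpha\big(f_j-f(\bar x_k)\big)+\alpha^2Y_j .
$$
Summing over $j<k$ and using (14) yields $f_k\le CF_k$. By (6) and (13), $Y_k\le Cf_{\lfloor k/2\rfloor}/k\le Cm_k$. We also have $\|g_k\|^2\le2Lf_k=o(1)$, and $\|u_k\|\le C\sqrt k$ because $\sum_jY_j\le C$.

**Step 3: two one-sided estimates.** Let $e_k=x_k-\bar x_k$. Fix $\theta$, and take $\delta$ from Lemma 3.2. If $\|B^Tg_k\|\le\delta\|g_k\|$, part (b) of the lemma gives
$$
\langle g_k,w_k\rangle-h^*(g_k)\le\sup_{s\ge0}\big(sW_k-(1-\theta)\Psi(s)\big)=(1-\theta)^{1-p}D_*W_k^p/p .
$$
Otherwise, since $h^*\ge0$, the left side is at most $W_k\sqrt{Y_k}/\delta=o(F_k)$. Using $\langle g_k,u_k\rangle=f_k+h^*(g_k)$, we conclude that
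$$
-\langle B^Tg_k,e_k\rangle\le(1+o(1))F_k-f_k .\tag{16}
$$

The norm of $\bar g_k$ decays like a power of $k$. Choose $m$ so that $\|\bar g_k\|^m\sqrt k=o(F_k)$. By (14) and (15), Lemma 3.2(c) applies to $\bar g_k$. Fenchel's inequality gives
$$
\langle\bar g_k,u_k\rangle\le f_k+h^*(\bar g_k^\circ)+o(F_k)\le f_k+\Psi(\|\bar g_k\|)+o(F_k).
$$
By (14), $\langle\bar g_k,w_k\rangle-\Psi(\|\bar g_k\|)=(1+o(1))F_k$. Therefore
$$
\langle B^T\bar g_k,e_k\rangle\le f_k-(1-o(1))F_k .\tag{17}
$$

**Step 4: conclusion.** We have $e_{k+1}=e_k-\alpha B^T(g_k-\bar g_k)$. Adding (16) and (17) cancels both leading terms, so
$$
\|e_{k+1}\|^2\le\|e_k\|^2+o(F_k)+Cm_k .
$$
Since $\rho<1$, summation gives $\|e_k\|^2=o(kF_k)$, which is part 1.

The left sides of (16) and (17) are now bounded in absolute value by $C\sqrt{m_k}\,\|e_k\|=o(F_k)$. This gives part 2.

Finally, convexity and (13) give
$$
\alpha Y_k\ge f_k-f_{k+1}\ge\alpha\langle\nabla f(x_k),\nabla f(x_{k+1})\rangle\ge\alpha Y_k-C(Y_k-Y_{k+1}).
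$$
Sum over $j\in[k,(1+\vartheta)k)$ for a fixed $\vartheta>0$. By part 2, $\sum_jY_j=(1+o(1))\sum_jm_j$. As $Y_j$ is monotone and $\vartheta$ is arbitrary, $Y_k=(1+o(1))m_k$. ∎

### 4.4 Proof of Theorem 1.2

Let $\theta\in(0,1)$, and apply Theorem 1.1 with accuracy $\theta^2/10$. Note that $m_k=\varepsilon(\tau_\varepsilon/k)^{1+\rho}$.

For $k_0\le k\le(1-\theta)\tau_\varepsilon$, part 3 gives $Y_k>\varepsilon$. Smoothness gives $Y_{k+1}\le9Y_k$. So for $k<k_0$ we have $Y_k\ge9^{-k_0}Y_{k_0}>\varepsilon$ once $\varepsilon$ is small. Thus $T_\varepsilon\ge(1-\theta)\tau_\varepsilon$.

Suppose that $T_\varepsilon>(1+\theta)\tau_\varepsilon$. Then $Y_j/m_j\ge1+\theta/2$ for every $j$ between $(1+\theta/2)\tau_\varepsilon$ and $(1+\theta)\tau_\varepsilon$. For small $\varepsilon$, this contradicts the averaged bound in part 3 at $k=\lceil\tau_\varepsilon\rceil$. This proves (a).

For (b), the clock at $k=\lceil\tau_{\varepsilon_n}\rceil$ satisfies $t_k\asymp\varepsilon_n^{-1/(1+\xi(p-1))}$. By hypothesis and Proposition 4.1, this sequence is a horizon. Theorem 1.1 was proved uniformly up to any horizon, so the same argument applies. ∎

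## 5 Extension to acceleration and to non-Gaussian data

### 5.1 Proof of Theorem 1.3

Here $\xi=\gamma<1$. In this proof, $o(1)$ refers to letting first $n\to\infty$ and then $k\to\infty$.

Put $c_j=(j+2)/2$, $\nabla_j=\nabla f(y_j)$ and $z_j=x_j+c_j(y_j-x_j)$. Then $z_{j+1}=z_j-\alpha c_j\nabla_j$.

We use the standard Lyapunov computation for this method [7, 13], allowing errors. Suppose that a function $\varphi$, an orthogonal projection $P$ and a point $v$ satisfy
$$
\begin{aligned}\varphi(x_{j+1})&\le\varphi(y_j)-\tfrac\alpha2\|P\nabla_j\|^2+e_j^{(1)},\\ \varphi(y_j)&\le\varphi(x_j)+\langle P\nabla_j,y_j-x_j\rangle+e_j^{(2)},\\ \varphi(y_j)&\le\langle P\nabla_j,y_j-v\rangle+e_j^{(3)}.\end{aligned}
$$
Add these with weights $c_j^2$, $c_j(c_j-1)$ and $c_j$. For $\mathcal L_j=c_{j-1}^2\varphi(x_j)+\|P(z_j-v)\|^2/(2\alpha)$, the result is
$$
\mathcal L_{j+1}\le\mathcal L_j-\tfrac14\varphi(x_j)+c_j^2e_j^{(1)}+c_j(c_j-1)e_j^{(2)}+c_je_j^{(3)}.\tag{18}
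$$

**Step 1: bounds of the right order.** Take $P=I$, $v=\bar x(k^2)$ and $\varphi=f-f(v)$. We may use $e_j^{(1)}=-c\|\nabla_j\|^2$ and $e_j^{(2)}=e_j^{(3)}=0$. By (8), $f(v)\le Ck^{-2\xi}$ and $\|v-x_0\|\le Ck^{1-\xi}$. So (18) gives
$$
f(x_k)\le Ck^{-2\xi},\qquad \|z_k-x_0\|\le Ck^{1-\xi},\qquad \sum_{j<k}c_j^2\|\nabla_j\|^2\le Ck^{2-2\xi}.\tag{19}
$$
Each $x_k$ is a convex combination of $z_0,\dots,z_k$. With (3), it follows that $\|y_j-x_j\|$, $\|u(x_j)\|$ and $\|u(y_j)\|$ are all at most $Cc_j^{-\xi}$.

Fix $M\ge1$, and for the final index $k$ put $\Pi=\Pi_{M/k^2}$. Let $\epsilon_j$ be the left side of (4) at $u(y_j)$, with $\Pi$ in place of $\Pi_\delta$. Always $\epsilon_j\le C$. For $j$ and $k$ large in terms of $\theta$ and $M$, Lemma 3.2(a) gives $\epsilon_j\le C\theta c_j^{-\xi}+\|\nabla_j\|/\delta$. Apply Cauchy–Schwarz and (19) on dyadic blocks to obtain
$$
\sum_{j<k}c_j^{1-\xi}\epsilon_j=o(k^{2-2\xi}).\tag{20}
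$$

**Step 2: fast modes carry little of the objective.** Put $Q(x)=\frac12D_*\|\Pi u(x)\|^2$ and $\varphi=f-Q$. Let $P$ be the spectral projection of $B^TB$ onto $(M/k^2,\infty)$, and choose $v$ with $\Pi^\perp u(v)=0$. Since $\|\Pi_\lambda u_0\|^2\le e^2W(1/\lambda)^2\le C\lambda^\xi$, a dyadic sum gives
$$
\|P(x_0-v)\|^2=\|K^{-1/2}\Pi^\perp u_0\|^2\le C(k^2/M)^{1-\xi}.\tag{21}
$$

Write $u=u(y_j)$, $g=\nabla h(u)$ and $r_j=B^T\Pi(g-D_*u)$. Then
$$
\nabla_j=P\nabla_j+\nabla Q(y_j)+r_j,\qquad \|r_j\|\le\sqrt M\,\epsilon_j/k .
$$
By smoothness and convexity of $f$, and because $Q$ is a convex quadratic, the first two hypotheses of (18) hold with
$$
e_j^{(1)}=\tfrac\alpha2\|\nabla Q(y_j)\|^2\le CMk^{-2}c_j^{-2\xi},
$$
$$
e_j^{(2)}=\langle r_j,y_j-x_j\rangle+\tfrac12D_*\|\Pi B(y_j-x_j)\|^2\le C\sqrt M\,k^{-1}c_j^{-\xi}\epsilon_j+CMk^{-2}c_j^{-2\xi}.
$$

For the third, the definition of $\epsilon_j$ gives
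$$
\langle P\nabla_j,y_j-v\rangle=\langle g,u\rangle-\langle\Pi g,\Pi u\rangle=2\varphi(y_j)+O(c_j^{-\xi}\epsilon_j).
$$
It also gives $D_*\|\Pi u\|\le D_*\omega+\epsilon_j$, whence $\varphi(y_j)\ge-Cc_j^{-\xi}\epsilon_j$. So we may take $e_j^{(3)}=Cc_j^{-\xi}\epsilon_j$.

Sum (18) over $j<k$, using (20), (21) and $|\varphi(x_j)|\le Cc_j^{-2\xi}$. This yields
$$
f(x_k)-Q(x_k)\le\big(CM^{\xi-1}+o(1)\big)k^{-2\xi}.
$$
Conversely, apply Fenchel's inequality with the vector $D_*\Pi u(x_k)$, together with the last statement of Lemma 3.2(c). This gives $f(x_k)\ge(1-o(1))Q(x_k)$.

**Step 3: slow modes follow the quadratic model.** Run the same method on $\frac12D_*\|u(x)\|^2$. Its residual is $P_k(\alpha D_*K)u_0$, where $P_k$ is the residual polynomial of Nesterov's method for unit step size.

The difference of the two runs, projected by $I-P$, starts at zero. It follows Nesterov's method for $x\mapsto\frac12D_*\|\Pi Bx\|^2$ with gradient errors $r_j$. Schmidt, Le Roux and Bach [17, Proposition 2] show that such a run on a convex $1/\alpha$-smooth function, started at a minimizer, has objective gap at most $Ck^{-2}\big(\sum_{j<k}c_j\|r_j\|\big)^2$. By (20),
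$$
\big\|\Pi\big(u(x_k)-P_k(\alpha D_*K)u_0\big)\big\|=o(k^{-\xi}).
$$

The usual worst-case bound in dimension one gives $sP_k(s)^2\le C/k^2$ on $[0,1]$. With (21), this implies $\|\Pi^\perp P_k(\alpha D_*K)u_0\|^2\le CM^{\xi-1}k^{-2\xi}$. Since $M$ is arbitrary, the computation behind (7) now gives
$$
f(x_k)=\frac{D_*}2\int P_k(\alpha D_*\lambda)^2\,(R^2\lambda+\tilde R^2)\,d\mu+o(k^{-2\xi}).
$$

Finally, $P_k(s^2/k^2)\to2J_1(s)/s$ locally uniformly in $s$ [15, Appendix A]. Substitute $s^2=\alpha D_*k^2\lambda$, use $\mu([0,\lambda])\sim c_\mu\lambda^\gamma$, and control the tail with the worst-case bound above. The main term is $(1+o(1))F_k^{\rm acc}$. ∎

### 5.2 Proof of Corollary 1.4

We use the following consequence of Han's theorem [9, Theorem 2.2]. Let $\mathbf M,\mathbf M'$ be symmetric matrices of size $n'$. Suppose their upper triangular entries are independent, centered and uniformly sub-Gaussian, with matching variances. Consider a fixed number of steps of
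$$
z^{(j)}=(n')^{-1/2}\,\mathbf M\,\mathsf F_j(z^{(0)},\dots,z^{(j-1)})+\mathsf G_j(z^{(0)},\dots,z^{(j-1)}),
$$
where $\mathsf F_j$ and $\mathsf G_j$ act coordinate by coordinate. Suppose that their Lipschitz constants, their values at zero and $\|z^{(0)}\|_\infty$ are at most polylogarithmic in $n'$. Then replacing $\mathbf M$ by $\mathbf M'$ changes coordinate averages of uniformly pseudo-Lipschitz functions of the iterates by an amount tending to zero in probability.

Take $n'=n+d$ and $\mathbf M=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, and let $\mathbf M'$ be its Gaussian counterpart. Condition on $\sqrt{n'}\,x_0$, $\sqrt{n'}\,\tilde x$ and $\eta$, whose entries are at most $\log n$ in absolute value w.h.p.

One step of the recursion computes $b$. Later steps alternately compute $Ax$ and $\sqrt{n'}\,\nabla f(x)$, where $x$ is a linear combination of $x_0$ and earlier gradients. The maps involved are Lipschitz by the hypothesis on $\ell'$.

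Both $f(x_k)$ and $\|\nabla f(x_k)\|^2$ are coordinate averages of pseudo-Lipschitz functions of order two. For either algorithm and each fixed $k$, they therefore differ from their Gaussian counterparts by an amount tending to zero in probability. This transfers the stated parts of Theorems 1.1 and 1.3. The proof of Theorem 1.2(a) uses only finitely many of these estimates and the bound $Y_{k+1}\le9Y_k$, which still holds w.h.p. because $\|K\|\to4$. ∎
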